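# The Exact Basin of Attraction of Semi-Symmetric Tensor PCA: Below the Spectral Threshold, the Algorithm Returns Its Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-Symmetric Tensor PCA (SS-TPCA) extracts a principal network and a loading vector $u_*$ from $T$ networks on $p$ vertices by alternating an eigendecomposition with a linear update. Its known guarantees require a strong signal and a good starting point $u^{(0)}$. We determine how far these requirements can be relaxed for Gaussian noise of level $\sigma$, signal strength $d$, fixed $T$ and rank, and large $p$. If $d|\langle u^{(0)},u_*\rangle|>\sigma\sqrt p$, the algorithm recovers $u_*$ with error $O(\sqrt{\log p/p})$. If $d|\langle u^{(0)},u_*\rangle|<\sigma\sqrt p$, it *freezes*: however long it runs, every iterate stays within $p^{-1/6+o(1)}$ of $\pm u^{(0)}$. This holds for all such starting points simultaneously, and the exponent $1/6$ is exact. Consequently, the signal level $\sigma\sqrt{pT}$ assumed by Weylandt and Michailidis is necessary for both initializations they propose, although $\sigma\sqrt p$ suffices for the least-squares estimator itself. The proof shows that the leading eigenvalues of a Gaussian matrix pencil have no long flat ridges.

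## 1 Introduction

A collection of networks on a common set of vertices can be stored as a tensor with symmetric slices. Weylandt and Michailidis (2022) developed a principal components analysis for such data under the model
$$\mathcal X=d\,V_*\circ V_*\circ u_*+\mathcal E\in\mathbb R^{p\times p\times T}. \tag{1}$$
Here $V_*\circ V_*=V_*V_*^\top$ is a rank-$r$ projection, called the principal network, and $u_*$ is a unit vector of loadings. They bound the error of an alternating algorithm when $d\gtrsim\sigma r\sqrt{pT}$ and the initial loading vector is close to $u_*$. They suggest that the second condition is partly an artifact of their proof. In practice they recommend starting from the constant vector when the loadings are positive, and from random vectors otherwise.

In this paper we find the exact set of starting points from which the algorithm succeeds, and we describe what it does elsewhere. The main difficulty is the negative result. The algorithm is run to convergence, so a lower bound must cover infinitely many iterations, all of which reuse the same data. We obtain such a bound from the geometry of the objective.

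### 1.1 Selected Background and Related Work

SS-TPCA extends the rank-one method of Zhang et al. (2019). The rank-one iteration is also studied in numerical linear algebra as a self-consistent field iteration (Bai and Lu, 2022). The strongest statistical guarantee we know of is due to Liu et al. (2023). Specialized to one tensor, it applies when $d\ge5\|\mathcal E\|_{\rm op}$ and $d|\langle u^{(0)},u_*\rangle|\ge\sqrt8\,\|\mathcal E\|_{\rm op}$, and it gives an error of order $\sigma\sqrt{p+T}/d$. Those authors also analyze a spectral initialization. They do not give a converse.

For fully symmetric spiked tensors (Montanari and Richard, 2014), thresholds for power iteration were found by Huang et al. (2022) and Wu and Zhou (2024). Ben Arous, Gheissari and Jagannath (2020) treat Langevin dynamics and gradient descent. The negative results in these papers concern other algorithms and cover a limited time horizon.

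Our threshold is the point at which the first matrix diagonalized by the algorithm acquires an outlier (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011). It is classical that the first eigenvectors are uninformative below this point. What is new is that no later iteration repairs this.

The scale $p^{-1/6}$ is known from other problems. Bao and Cipolloni (2025) show that the top eigenvalue of $\cos t\,W_1+\sin t\,W_2$, for complex Wigner matrices, decorrelates on this scale, and they determine its extreme values. Bordenave, Lugosi and Zhivotovskiy (2020) prove a corresponding noise sensitivity result for the top eigenvector. We need a different kind of estimate, involving gradients at many more than $T$ points at once.

Finally, Nazarov, Sodin and Volberg (2007) and Chatterjee et al. (2010) excluded long gradient curves for potentials built from Gaussian entire functions and Poisson processes. We borrow their starting point, that a long gradient curve must often have a small gradient. In place of their almost-independence arguments we use a variant of Yomdin's (1983) quantitative Sard theorem.

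### 1.2 Notation

The slices of $\mathcal E$ are independent symmetric Gaussian matrices with variance $\sigma^2$ off the diagonal and $2\sigma^2$ on it. This is the Gaussian noise in the simulations of Weylandt and Michailidis, and it is covered by their theorems. We fix $r\ge1$, $T\ge2$ and
$$\theta=d/(\sigma\sqrt p)\ge0,$$
and let $p\to\infty$. Throughout, $\xi=p^{-1/6}$.

We divide the data by $\sigma\sqrt p$, which does not affect the iterates. The slices become $X_t=W_t+\theta u_{*t}P_*$, where $P_*=V_*V_*^\top$ and the $W_t$ are independent GOE matrices with $\mathbb E(W_t)_{ij}^2=(1+\delta_{ij})/p$. We write $X(u)=\sum_tu_tX_t$, and likewise for other tensors. Thus
$$X(u)=W(u)+\theta\langle u,u_*\rangle P_* .$$
Inner products of matrices and tensors are Frobenius. The norm $\|\cdot\|$ is the Euclidean or operator norm, and eigenvalues are listed in decreasing order.

Let $\mathbb S$ be the unit sphere of $\mathbb R^T$. The angle $\angle(u,u')=\arccos|\langle u,u'\rangle|$ is a metric on $\mathbb S$ modulo sign. For $\delta\in(0,1)$, the *subcritical band* is
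$$\mathbb S_\delta=\{u\in\mathbb S:\ \theta|\langle u,u_*\rangle|\le1-\delta\}.$$

An event holds *with overwhelming probability* (w.o.p.) if, for every $\tau$, it has probability at least $1-p^{-\tau}$ for large $p$, uniformly in the deterministic vectors involved. Polynomially many such events may be intersected. We write $Z\prec b$ if $|Z|\le p^\kappa b$ w.o.p. for every $\kappa>0$. Constants $c,C>0$ may depend on fixed parameters but not on $p$, which is always taken sufficiently large.

### 1.3 Our Contributions

We make three contributions. First, we show that from anywhere in the subcritical band the algorithm stays near its starting point forever, and we find the exact exponent of the distance it travels. Second, we prove recovery from every starting point above the threshold, which identifies the basin of attraction. Third, we deduce the exact performance of constant and random initialization.

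Section 2 describes the algorithm. Section 3 states the results and sketches the main proof, and Section 4 discusses their scope. Complete proofs are in the Supplementary Materials.

## 2 Semi-Symmetric Tensor PCA as Ascent on the Sphere

Fitting (1) by least squares amounts to maximizing over $\mathbb S$ the convex function
$$f(u)=\sum_{l\le r}\lambda_l(X(u))=\max_P\,\langle X(u),P\rangle ,$$
where $P$ ranges over rank-$r$ orthogonal projections. We call a maximizer $P$ a *leading projection* at $u$. The trace product of Weylandt and Michailidis is $g(P)=(\langle X_t,P\rangle)_{t\le T}$.

> **Algorithm 1 (single-factor SS-TPCA).** Given $u^{(0)}\in\mathbb S$, repeat for $k=0,1,2,\dots$
>
> (i) Let $w_k$ be whichever of $\pm u^{(k)}$ has the larger value of $f$. Let $P_k=V^{(k+1)}V^{(k+1)\top}$ be a leading projection at $w_k$.
>
> (ii) Set $u^{(k+1)}=g(P_k)/\|g(P_k)\|$.

Ties may be broken arbitrarily. For $r=1$ this is exactly the algorithm of Weylandt and Michailidis. For $r\ge2$ they select the $r$ eigenvalues of largest magnitude. That rule agrees with (i) whenever those eigenvalues share a sign. Otherwise it does not solve the least-squares subproblem for $V$, and we analyze the exact update (i).

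For a leading projection $P$ at $u\in\mathbb S$, write
$$g(P)=f(u)u+h(u,P),\qquad h(u,P)\perp u .$$
The *slope* $h$ is the spherical gradient of $f$ wherever $f$ is differentiable. Put $h_k=h(w_k,P_k)$, and let $\phi_k=\angle(w_k,w_{k+1})$ be the step length. When $f(w_k)\ge1$, we have $f(w_{k+1})\ge\|g(P_k)\|=f(w_k)/\cos\phi_k$, and therefore
$$f(w_{k+1})-f(w_k)\ge\phi_k^2/2,\qquad \|h_k\|=f(w_k)\tan\phi_k\ge\phi_k. \tag{2}$$

## 3 The Basin of Attraction of SS-TPCA

Our main result is a lower bound that holds for all iterations.

**Theorem 1 (freezing).** *Fix $\delta\in(0,1)$ and $\gamma>0$. With overwhelming probability, simultaneously for every $u^{(0)}\in\mathbb S_\delta$ and every $k\ge1$,*
$$\angle(u^{(k)},u^{(0)})\le p^{-1/6+\gamma}\qquad\text{and}\qquad\|V_*^\top V^{(k)}\|_F^2\le p^{-2/3+\gamma}.$$

Because the statement is simultaneous, it covers data-dependent initializations and any number of restarts within the band. The exponent $1/6$ cannot be improved.

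**Theorem 2 (exact exponent).** *Fix $\delta\in(0,1)$ and $\gamma>0$, and let $u^{(0)}\in\mathbb S_\delta$ be independent of the noise. With probability tending to one, $\angle(u^{(k)},u^{(0)})\ge p^{-1/6-\gamma}$ for all $k\ge p^{1/3}$.*

The band cannot be widened either.

**Theorem 3 (recovery).** *Fix $\delta>0$. There is a constant $C$ such that, with probability tending to one, simultaneously for every $u^{(0)}$ with $\theta|\langle u^{(0)},u_*\rangle|\ge1+\delta$ and every $k\ge C\log p$,*
$$\angle(u^{(k)},u_*)\le C\sqrt{\log p/p}\qquad\text{and}\qquad r^{-1}\|V_*^\top V^{(k)}\|_F^2=1-\theta^{-2}+o(1).$$

Table 1 compares these results with earlier guarantees.

| Source | Sufficient condition | Error in $u_*$ | Converse |
|---|---|---|---|
| Weylandt and Michailidis (2022) | $\theta\gtrsim r\sqrt T$, $c_0$ above a fixed constant | $O(r\sqrt T/\theta)$ | none |
| Liu et al. (2023) | $\theta>10$, $\theta c_0>4\sqrt2$ | $O(1/\theta)$ | none |
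| Theorems 1–3 | $\theta c_0>1$ | $O(\sqrt{\log p/p})$ | frozen if $\theta c_0<1$ |

*Table 1. Guarantees in the setting of Section 1.2, with $c_0=|\langle u^{(0)},u_*\rangle|$. The earlier results also allow sub-Gaussian noise and growing $T$.*

### 3.1 Consequences for Initialization

Say that a run *succeeds* if $\limsup_k\angle(u^{(k)},u_*)\le p^{-1/3}$.

**Corollary 1.** *Let $\theta>1$. Statements (a), (b) and (d) hold with probability tending to one.*

*(a) Every global maximizer of $f$ is within angle $C\sqrt{\log p/p}$ of $u_*$.*

*(b) Let $u^{(0)}=\mathbf 1/\sqrt T$. If $\theta>\sqrt T$, the run succeeds for each nonnegative $u_*$. If $\theta<\sqrt T$, there is a strictly positive $u_*$ for which it fails, with every iterate within angle $p^{-1/6+o(1)}$ of $\mathbf 1/\sqrt T$.*

*(c) If $u^{(0)}$ is uniform on $\mathbb S$ and independent of the data, the success probability converges to*
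$$\mathbb P\big(|u^{(0)}_1|>1/\theta\big)\le2e^{-T/(2\theta^2)}.$$

*(d) The algorithm has at least $p^{(T-1)/6-o(1)}$ fixed points whose principal networks are asymptotically orthogonal to $P_*$.*

Thus the factor $\sqrt T$ in the original signal condition is not needed by the least-squares estimator, but it is needed by the algorithm under either proposed initialization. For the constant start, the worst-case threshold is exactly $d=\sigma\sqrt{pT}$. In particular, starting in the correct orthant does not suffice. For bounded $\theta$, the number of random restarts required is exponential in $T$.

### 3.2 Sketch of Proof of Theorem 1

On the subcritical band, $f=2r+O(\xi^4)$ and the slope is $O(\xi^3)$, up to factors $p^{o(1)}$. By (2), the sum of the *squared* step lengths is then small. This does not bound the distance travelled, since the algorithm could creep along a nearly flat ridge. The following proposition excludes such ridges.

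**Proposition 1 (no flat ridges).** *Fix $\delta\in(0,1)$, $\tau>0$ and $0<\beta\le1/(20T)$. Put $K=p^\beta$ and $\epsilon=K^{-2T}$. There is an integer $m$, independent of $p$, such that the following holds with probability at least $1-p^{-\tau}$. There are no points $w^1,\dots,w^m\in\mathbb S_\delta$ with leading projections $P^1,\dots,P^m$ that satisfy, for all $i\ne j$,*
$$K\xi\le\|w^i-w^j\|\le K^2\xi,\qquad|f(w^i)-f(w^j)|\le\epsilon\xi^4,\qquad\|h(w^i,P^i)\|\le\epsilon\xi^3. \tag{3}$$

A pigeonhole argument shows that any long run contains such points, which gives Theorem 1.

To prove the proposition, we fix $m$ well-separated balls of radius $\xi$ and a level. We show that the level is a nearly critical value of $f$ in all $m$ balls with probability at most about $\epsilon^m$. The union bound requires $m$ much larger than $T$, so the matrices $X(w^i)$ are linearly dependent and cannot be treated as independent samples.

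We proceed in three steps. First, we isolate $m$ Gaussian coordinates of the noise that move the values of $f$ in the $m$ balls separately. They are built from the edge eigenvectors of a slightly resampled copy of the noise. Second, we show that in each ball $f$ is very close to a semialgebraic function of small complexity. This follows from an exact second moment of the characteristic polynomial at *complex* loading vectors, and it needs no lower bound on the gap $\lambda_r-\lambda_{r+1}$. Third, a Sard-type lemma shows that the bad values of the $m$ coordinates have small Lebesgue measure.

## 4 Discussion

For a few large networks, the signal and initialization conditions of SS-TPCA reduce to the single sharp condition $d|\langle u^{(0)},u_*\rangle|>\sigma\sqrt p$. One practical consequence is that a nearly constant fitted loading vector may simply be the initialization. The proofs give a diagnostic. The fitted scale $\hat d/(\sigma\sqrt p)$ tends to $2$ in a frozen run and to $\theta+1/\theta$ in a successful one.

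The results are asymptotic. They do not conflict with the robustness to initialization that Weylandt and Michailidis observed for $p\le110$, where $p^{-1/6}>0.45$.

Our constants depend on $T$ through quantifier elimination, and we do not know whether freezing persists when $T$ grows as a power of $p$. We also leave open non-Gaussian noise, the critical case $\theta|\langle u^{(0)},u_*\rangle|=1$, and the mixed-sign update for $r\ge2$.

## References

- Bai, Z. and Lu, D. (2022). Variational characterization of monotone nonlinear eigenvector problems and geometry of self-consistent-field iteration. arXiv:2211.05179.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bao, Z. and Cipolloni, G. (2025). Numerical radius of non-Hermitian random matrices. arXiv:2510.02667.
- Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
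- Ben Arous, G., Gheissari, R. and Jagannath, A. (2020). Algorithmic thresholds for tensor PCA. *Ann. Probab.* 48.
- Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* 177.
- Chatterjee, S., Peled, R., Peres, Y. and Romik, D. (2010). Gravitational allocation to Poisson points. *Ann. of Math.* 172.
- Erdős, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229.
- Huang, J., Huang, D. Z., Yang, Q. and Cheng, G. (2022). Power iteration for tensor PCA. *J. Mach. Learn. Res.* 23.
- Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.* 66.
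- Kösters, H. (2008). On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. *Electron. Commun. Probab.* 13.
- Liu, J., Zheng, L., Zhang, Z. and Allen, G. I. (2023). Joint semi-symmetric tensor PCA for integrating multi-modal populations of networks. arXiv:2312.14416.
- Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.
- Nazarov, F., Sodin, M. and Volberg, A. (2007). Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.* 17.
- Weylandt, M. and Michailidis, G. (2022). Multivariate analysis for multiple network data via semi-symmetric tensor PCA. arXiv:2202.04719.
- Wu, Y. and Zhou, K. (2024). Sharp analysis of power iteration for tensor PCA. arXiv:2401.01047.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
- Zhang, Z., Allen, G. I., Zhu, H. and Dunson, D. (2019). Tensor network factorizations: relationships between brain structural connectomes and traits. *NeuroImage* 197.

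---

# Supplementary Materials

## A Spectral Estimates Below the Threshold

Let $\mu$ be the semicircle law on $[-2,2]$. The *discrepancy* of a symmetric matrix $B$ is
$$\sup_E\big|\#\{l:\lambda_l(B)>E\}-p\,\mu((E,\infty))\big|.$$

**Fact A** (Erdős, Yau and Yin, 2012, Theorems 2.1 and 2.2). *A GOE matrix $W$ satisfies $\|W\|-2\prec\xi^4$ and has discrepancy $\prec1$.*

Suppose $B$ has discrepancy $n_0$, and $\varphi$ is smooth and monotone on an interval $I$ containing $[-2,2]$ and the spectrum of $B$. Integration by parts gives
$$\Big|\operatorname{tr}\varphi(B)-p\int\varphi\,d\mu\Big|\le3n_0\sup_I|\varphi|. \tag{4}$$

For a fixed $\eta\in(0,1/100)$, to be chosen later, put
$$\alpha=\xi^2p^\eta,\quad q=1-\alpha,\quad z=q+1/q=2+\alpha^2/q,\quad N=\lceil p^{\eta/2}\rceil,\quad M=\lceil p^{6\eta}\rceil.$$
Then $\int(z-x)^{-1}d\mu=q$ and $\int(z-x)^{-2}d\mu=q^2/(1-q^2)\le1/\alpha$.

The first lemma is a form of the known absence of subcritical outliers (Knowles and Yin, 2013).

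**Lemma A.1.** *Let $W$ be GOE and $Y=W+bP_*$, with $|b|\le1-\delta$. Then w.o.p.*
$$c(z-W)\preceq z-Y\preceq C(z-W),\qquad z-Y\succeq c\alpha^2I,\qquad P_*\preceq C(z-Y).$$

*Proof.* Let $G=(z-W)^{-1}$. By Fact A and (4), w.o.p. $0\preceq G\preceq2\alpha^{-2}I$ and $p^{-1}\operatorname{tr}G=1+o(1)$. Hence $p^{-1}\|G\|_F\le2\xi$.

For a fixed unit vector $v$, orthogonal invariance shows that $v^\top Gv$ has the law of $\chi^\top G\chi/\|\chi\|^2$, with $\chi$ an independent standard Gaussian vector. By the Hanson–Wright inequality this is $1+o(1)$ w.o.p. Polarization gives $\|V_*^\top GV_*\|\le1+o(1)$, which is equivalent to $P_*\preceq(1+o(1))(z-W)$. All three claims follow. ∎

W.o.p. the map $u\mapsto X(u)$ is $C$-Lipschitz. Apply Lemma A.1, Fact A and interlacing on a $p^{-10}$-net, and recall that $\eta$ may be arbitrarily small. We find that w.o.p., uniformly in $u\in\mathbb S_\delta$, the matrix $X(u)$ has norm at most $3$ and discrepancy $\prec1$, and
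$$|\lambda_l(X(u))-2|\prec l^{2/3}\xi^4,\qquad P_*\preceq C(z-X(u)). \tag{5}$$
Moreover $2-\lambda_l\asymp l^{2/3}\xi^4$ for $N\le l\le M+1$, both for $X(u)$ and for a GOE matrix.

Let $U=U(u)$ contain the top $N$ eigenvectors of $X(u)$, let $\Lambda$ be the diagonal matrix of their eigenvalues, and let $U_\perp$ contain the other eigenvectors. By (5), w.o.p.
$$\|\Lambda-2I\|\prec N\xi^4,\qquad\|V_*^\top U\|\le C\alpha. \tag{6}$$

We will use the following *net principle*. Since $\lambda_r-\lambda_{N+1}\ge\xi^4$, the Davis–Kahan theorem applies when $\|u-u'\|\le p^{-10}$. It shows that every leading projection at $u$ is within $p^{-9}$ of a rank-$r$ projection with range in the span of $U(u')$. So it suffices to prove estimates at fixed points for all such projections.

Fix $u\in\mathbb S_\delta$ and $\rho\in[-1,1]$, and put $s=\sqrt{1-\rho^2}$. Let $W''$ be a GOE matrix independent of $W(u)$. Define
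$$Y=\rho X(u)+sW'',\quad A=U^\top W''U,\quad\Gamma=U_\perp^\top W''U,\quad B=U_\perp^\top YU_\perp,\quad R=(z-B)^{-1}.$$
Lemma A.1 applies to $Y$. The Schur complement formula reads
$$\big(U^\top(z-Y)^{-1}U\big)^{-1}=z-\rho\Lambda-sA-s^2\Gamma^\top R\Gamma. \tag{7}$$

**Lemma A.2.** *We have $\|A\|\prec N\xi^3$ and $\|\Gamma^\top R\Gamma-qI\|\prec N\xi^2$.*

*Proof.* Given $X(u)$, the matrices $A,\Gamma,B$ are independent. The entries of $A$ are centered Gaussians of variance at most $2/p$, which gives the first bound. The entries of $\Gamma$ are independent $\mathcal N(0,1/p)$.

By interlacing, $B$ has discrepancy $\prec N$. By Lemma A.1, $z-B\succeq c\alpha^2I$. So (4) gives
$$p^{-1}\operatorname{tr}R-q\prec\frac N{p\alpha^2}\le N\xi^2,\qquad\|R\|_F^2\prec\frac p\alpha+\frac N{\alpha^4}\le2\xi^{-8}.$$
By Hanson–Wright, each entry of $\Gamma^\top R\Gamma-(p^{-1}\operatorname{tr}R)I$ is $\prec p^{-1}\|R\|_F\prec\xi^2$. ∎

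**Lemma A.3 (slope and curvature).** *Fix $\kappa>0$ and put $L=p^\kappa$. W.o.p., for all $u\in\mathbb S_\delta$, leading projections $P$ at $u$, unit vectors $e\perp u$ and $0\le s\le\xi^2$,*
$$\|h(u,P)\|\le L\xi^3,\qquad f\big(\sqrt{1-s^2}\,u+se\big)\ge f(u)+s\langle h(u,P),e\rangle-L\xi^2s^2-p^{-8}.$$

*Proof.* Take $\eta\le\kappa/2$. Fix $(u,e,s)$, and let $P$ be any rank-$r$ projection with range in the span of $U$. Use the construction above with $W''=W(e)$ and $\rho=\sqrt{1-s^2}$, and put $b'=\theta\langle e,u_*\rangle$.

By Lemma A.2 and (6), the matrix $U^\top X(e)U=A+b'U^\top P_*U$ has norm $\prec N\xi^3$. With the net principle, this proves the first claim.

For the second, put $u'=\rho u+se$, so that $X(u')=Y+sb'P_*$. Let $\hat U=U+sU_\perp R\Gamma$. Block multiplication gives
$$\hat U^\top(z-Y)\hat U=z-\rho\Lambda-sA-s^2\Gamma^\top R\Gamma=z-\Lambda-sA+O(s^2\alpha),$$
because $(1-\rho)\Lambda$ and $s^2\Gamma^\top R\Gamma$ both equal $s^2I+O(s^2\alpha)$.

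Lemma A.1 gives $\|V_*^\top U_\perp R^{1/2}\|\le C$, and Lemma A.2 gives $\|R^{1/2}\Gamma\|\le C$. Hence $\|V_*^\top(\hat U-U)\|\le Cs$. With (6) and $s\le\alpha$, this yields $\hat U^\top P_*\hat U=U^\top P_*U+O(s\alpha)$. Altogether,
$$\hat U^\top(z-X(u'))\hat U=z-U^\top\big(X(u)+sX(e)\big)U+O(s^2\alpha).$$

Since $u'\in\mathbb S_{\delta/2}$, we have $z-X(u')\succeq0$. Also $\hat U^\top\hat U\succeq I$. By the Courant–Fischer theorem, the $l$th smallest eigenvalue of $z-X(u')$ is therefore at most that of the displayed matrix. Summing over $l\le r$ gives
$$f(u')\ge\langle X(u)+sX(e),P\rangle-Cs^2\alpha.$$
The net principle, applied to $(u,e,s)$, completes the proof. ∎

We now represent the noise as
$$W_t=\sqrt{1-\xi^2}\,\widetilde W_t+\xi W'_t ,$$
with all $\widetilde W_t,W'_t$ independent GOE matrices. For $a\in\mathbb S$, let $\Pi_a$ be the projection onto the top $M$ eigenvectors of $\widetilde W(a)$.

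**Lemma A.4 (localized directions).** *Fix $a\in\mathbb S$. W.o.p., for all $u\in\mathbb S_\delta$ and leading projections $P$ at $u$,*
$$\langle\Pi_a,P\rangle\ge c\ \text{ if }\|u-a\|\le\xi,\qquad\langle\Pi_a,P\rangle\le\frac{M\xi^4}{\|u-a\|^4}\ \text{ if }\|u-a\|>\xi.$$

*Proof.* Fix $u$ and put $\rho=\sqrt{1-\xi^2}\langle u,a\rangle$. Then $\widetilde W(a)=\rho W(u)+sW''$, where $W''$ is GOE and independent of $W(u)$. The corresponding matrix $Y$ equals $\widetilde W(a)+\rho\theta\langle u,u_*\rangle P_*$.

Let $\omega=1-\rho q$. Considering the two signs of $\rho$ separately shows that
$$\omega\ge\max\{\alpha,\ s^2/2,\ \|u-a\|^2/4\}.$$
We also have the identity $z-2\rho-s^2q=\omega^2/q$. By (6) and Lemma A.2, the right side of (7) differs from $(\omega^2/q)I$ by a matrix of norm
$$\prec N(\xi^4+s\xi^3+s^2\xi^2)\le CNp^{-\eta}\omega^2 .$$
Here we used $\xi^2\le p^{-\eta}\omega$. The error is thus $o(\omega^2)$ w.o.p.

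By Lemma A.1, $\widetilde G=(z-\widetilde W(a))^{-1}$ is comparable to $(z-Y)^{-1}$ as a quadratic form. So $v^\top\widetilde Gv\asymp\omega^{-2}$ for every unit vector $v$ in the span of $U$.

For $l=M,M+1$ we have $z-\lambda_l(\widetilde W(a))\asymp\xi^4p^{4\eta}=\alpha^2p^{2\eta}$. Therefore
$$\Pi_a\preceq C\xi^4p^{4\eta}\widetilde G,\qquad\alpha^2\widetilde G\preceq2\Pi_a+Cp^{-2\eta}I.$$
The first inequality gives $v^\top\Pi_av\le Cp^{4\eta}\xi^4/\|u-a\|^4$. If $\|u-a\|\le2\xi$, then $\omega\le\alpha+3\xi^2\le2\alpha$, and the second gives $v^\top\Pi_av\ge c$. Now apply the net principle. ∎

## B Proof of Proposition 1

### B.1 The Characteristic Polynomial at Complex Loadings

For real $u$, second moments of the following kind are classical; see Kösters (2008).

**Lemma B.1.** *Fix $C_0>0$. Let $u\in\mathbb C^T$ satisfy $\sum_tu_t^2=1$ and $\varrho:=\sum_t|u_t|^2\le1+C_0\xi^2$. Then for all $\zeta\in\mathbb C$,*
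$$\mathbb E\big|\det\big(2+\xi^4\zeta-X(u)\big)\big|^2\le\exp\big\{p+2p^{1/3}\operatorname{Re}\zeta+C(|\zeta|^2+\log p)\big\}.$$

*Proof.* By orthogonal invariance, we may assume that $P_*$ projects onto $r$ coordinates. Expanding in those diagonal entries writes the determinant as a combination of $2^r$ principal minors of $2+\xi^4\zeta-W(u)$, with bounded coefficients. It therefore suffices to bound $p^{-n}\mathbb E|\det(w-H)|^2$. Here $p-r\le n\le p$, $H$ is an $n\times n$ principal block of $\sqrt p\,W(u)$, and $w=\sqrt p(2+\xi^4\zeta)$.

**I. An exact formula.** Let $H_1,\dots,H_4$ be independent $n\times n$ GOE matrices with off-diagonal variance one, and put $Z=(H_3+\mathrm iH_4)/\sqrt2$. The pairs
$$(H,\bar H)\qquad\text{and}\qquad(H_1+\sqrt\varrho Z,\ H_2+\sqrt\varrho\bar Z)$$
have the same bilinear covariances. By Wick's formula, every polynomial in their entries has the same expectation.

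Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law. Expanding over permutations gives $\mathbb E\det(w-H_1)=\mathrm{He}_n(w)$. Let $e_k(S)$ be the sum of the principal $k\times k$ minors of $S$. Then
$$\mathbb E\det(w-H_1-S)=\sum_k(-1)^ke_k(S)\,\mathrm{He}_{n-k}(w).$$
This holds for diagonal $S$ by expansion, for real symmetric $S$ by invariance, and for complex symmetric $S$ as a polynomial identity.

Distinct monomials in the entries $Z_{ij}$, $i\le j$, are orthogonal in $L^2$. In particular, distinct principal minors are orthogonal. In the second moment of a $k\times k$ minor, each cycle of a permutation contributes a factor $2$. For a fixed point this factor is $\mathbb E|Z_{ii}|^2$, for a transposition it is $\mathbb E|Z_{ij}|^4$, and for a longer cycle it counts the two orientations. The second moment is thus $\sum_\pi2^{\mathrm{cyc}(\pi)}=(k+1)!$. It follows that
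$$\mathbb E|\det(w-H)|^2=n!\sum_{k=0}^n(k+1)\varrho^k\frac{|\mathrm{He}_{n-k}(w)|^2}{(n-k)!}. \tag{8}$$

**II. The bound.** Put $s=C_0\xi^2$ and $t=e^{-s}$, so that $\varrho\le1/t$. Mehler's formula states that
$$\sum_{j\ge0}\frac{t^j|\mathrm{He}_j(w)|^2}{j!}=\frac1{\sqrt{1-t^2}}\exp\Big\{\frac{t(\operatorname{Re}w)^2}{1+t}+\frac{t(\operatorname{Im}w)^2}{1-t}\Big\}.$$
The right side of (8) is at most $(n+1)!\,e^{ps}$ times this sum. We have
$$p^{-n}(n+1)!\le Cp^2e^{-p},\qquad\frac t{1+t}=\frac12-\frac s4+O(s^3),\qquad\frac t{1-t}\le\frac1s.$$
The quantities $ps^3$, $ps\xi^4$ and $p\xi^8/s$ are bounded. So the exponent in Mehler's formula is at most
$$2p-ps+2p^{1/3}\operatorname{Re}\zeta+C(1+|\zeta|^2).$$
The terms $\pm ps$ cancel, and the lemma follows. ∎

### B.2 A Sard-Type Lemma

A set has *complexity* at most $\Delta\ge2$ if it is described by sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. The complexity of a function is that of its graph. We use the following standard consequences of cylindrical algebraic decomposition (Basu, Pollack and Roy, 2006, Chapters 5 and 11).

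**Fact B.** *In a fixed number of variables the following hold, with $C$ independent of $\Delta$ and of all coefficients.*

*(a) A set obtained from sets of complexity at most $\Delta$ by a fixed first-order formula has complexity at most $\Delta^C$.*

*(b) A set of complexity at most $\Delta$ is a union of at most $\Delta^C$ cells. Each cell is the image of an open cube, possibly of dimension zero, under a homeomorphism of complexity at most $\Delta^C$.*

*(c) A continuous function on $[0,1]$ of complexity at most $\Delta$ is monotone and $C^1$ on each open piece of a partition into at most $\Delta^C$ intervals.*

A vector $G$ is a *subgradient* of $\Phi$ at $v$ if $\Phi(v')\ge\Phi(v)+\langle G,v'-v\rangle-o(\|v'-v\|)$ as $v'\to v$. This is a first-order condition. The proof below follows Yomdin's method of joining nearly critical points by paths of bounded complexity.

**Lemma B.2.** *Fix $n,m$, and let $\epsilon>0$. Let $\Phi_1,\dots,\Phi_m:\mathbb R^n\times\mathbb R^m\to\mathbb R$ have complexity at most $\Delta$. Let $S$ be the set of $y\in\mathbb R^m$ for which there exist points $(x_i,y_i)$, and subgradients $(G_i,J_i)$ of $\Phi_i$ at these points, such that for all $i\le m$*
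$$\|x_i\|\le2,\qquad\|y_i-y\|\le\epsilon,\qquad|\Phi_i(x_i,y_i)|\le\epsilon,\qquad\|G_i\|\le\epsilon,$$
*and the matrix $J$ with rows $J_i$ satisfies $\|J\|,\|J^{-1}\|\le\Delta$. Then $S$ has Lebesgue measure at most $\Delta^C\epsilon^m$, where $C=C(n,m)$.*

*Proof.* Consider the set of tuples $(y,(x_i,y_i,s_i)_{i\le m})$ that satisfy these conditions, with $s_i=\Phi_i(x_i,y_i)$. By Fact B, it is a union of at most $\Delta^C$ cells. Any two points of a cell are joined, inside the cell, by a path of complexity at most $\Delta^C$, namely the image of a segment.

At a time when the path is differentiable, apply the subgradient inequality in both time directions. This gives $\dot s_i=\langle G_i,\dot x_i\rangle+\langle J_i,\dot y_i\rangle$. Solving for $\dot y$,
$$\|\dot y\|\le\Delta^2\sum_i\big(|\dot s_i|+\epsilon\|\dot x_i\|+\|\dot y_i-\dot y\|\big).$$
Each coordinate of $s_i$, $\epsilon x_i$ and $y_i-y$ stays in $[-2\epsilon,2\epsilon]$ and has at most $\Delta^C$ monotone pieces. Integrating shows that the projection of the cell onto $y$ has diameter at most $\Delta^C\epsilon$. These projections cover $S$. ∎

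### B.3 Semialgebraic Approximation of the Objective

Fix $m$ and deterministic points $a_1,\dots,a_m\in\mathbb S_\delta$. Consider the space of semi-symmetric tensors all of whose slices have range in $\sum_j\operatorname{range}\Pi_{a_j}$. In this space choose orthonormal tensors $\mathcal O_1,\dots,\mathcal O_m$, depending measurably on $\widetilde{\mathcal W}$, whose span contains every $\Pi_{a_j}\circ a_j$.

Put $\bar y_j=\sqrt p\,\langle\mathcal W',\mathcal O_j\rangle$. Let $\mathcal F$ be the $\sigma$-field generated by $\widetilde{\mathcal W}$ and by the component of $\mathcal W'$ orthogonal to all the $\mathcal O_j$. Then $\bar y\sim\mathcal N(0,2I_m)$ is independent of $\mathcal F$. The family
$$X_y(u)=X(u)+\xi^4\sum_j(y_j-\bar y_j)O_j(u),\qquad y\in\mathbb R^m,$$
is $\mathcal F$-measurable, and $X_{\bar y}=X$.

Identify $a_i^\perp$ with $\mathbb R^{T-1}$, and define
$$\psi_i(x)=\sqrt{1-\xi^2\textstyle\sum_tx_t^2}\;a_i+\xi x,\qquad F_i(x,y)=\xi^{-4}\sum_{l\le r}\big(\lambda_l(X_y(\psi_i(x)))-2\big).$$
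Let $\Omega$ be the set of real $(x,y)$ with $\|x\|\le2$ and $\|y-\bar y\|\le1$.

**Lemma B.3.** *There are $\mathcal F$-measurable functions $\Phi_i$ of complexity at most $M^{C_1}$, with $C_1=C_1(m,r,T)$, such that w.o.p. each $\Phi_i$ is continuous on $\Omega$ and $|\Phi_i-F_i|\le p^{-6}$ there.*

*Proof.* We drop the index $i$. For complex $\zeta$ and $x$, put
$$D(\zeta,x,y)=e^{-p/2-p^{1/3}\zeta}\det\big(2+\xi^4\zeta-X_y(\psi(x))\big).$$
This function is holomorphic in $(\zeta,x)$ for $\|x\|<1/\xi$. It is a polynomial in $y$ of degree at most $mM$, because all the perturbations have range in one space of dimension at most $mM$.

Let $Q$ be the Taylor polynomial of $D$ in $(\zeta,x)$ of total degree $M^3$. It is a real polynomial in $(\zeta,x,y)$ with $\mathcal F$-measurable coefficients. Define
$$\Phi(x,y)=\max\Big\{\operatorname{Re}\sum_{l\le r}\zeta_l:\ |\zeta_l|\le M,\ \prod_{l\le r}(\zeta-\zeta_l)\text{ divides }Q(\cdot,x,y)\Big\},$$
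with $\Phi=0$ if this set is empty. Divisibility means that the $r$ coefficients of the remainder vanish, and these are polynomials of degree $O(M^3)$. Fact B(a) gives the complexity bound. The approximation is proved in three parts.

**I. Upper bound on $D$.** On the torus $|\zeta|=8M$, $|x_t|=8$, the vector $u=\psi(x)$ satisfies $\sum u_t^2=1$ and $\sum|u_t|^2\le1+128T\xi^2$. Average $|D|^2$ over this torus and over $y\sim\mathcal N(0,2I)$. By Lemma B.1 and Markov's inequality, the average is at most $e^{CM^2}$ w.o.p.

A polynomial of degree at most $mM$ is bounded on $\{\|y\|\le M\}$ by $(CM)^{CM}$ times its norm in $L^2([-1,1]^m)$, as one sees by expanding in Legendre polynomials. Together with Cauchy's formula, this gives
$$|D|\le e^{CM^2}\quad\text{for }|\zeta|\le4M,\ |x_t|\le4,\ \|y\|\le M. \tag{9}$$
W.o.p. $\|\bar y\|\le M-1$. Cauchy's estimates for the Taylor coefficients then yield
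$$|D-Q|\le e^{-M^3/2}\quad\text{for }|\zeta|\le2M,\ (x,y)\in\Omega. \tag{10}$$

**II. Lower bound on $D$.** Let $(x,y)\in\Omega$. Then $\psi(x)\in\mathbb S_{\delta/2}$, and $X_y(\psi(x))-X(\psi(x))$ has norm at most $\xi^4$ and rank at most $mM$. So $X_y(\psi(x))$ has discrepancy $O(M)$. The zeros of $D(\cdot,x,y)$ are the real numbers $\xi^{-4}(\lambda_l-2)$. By (5), the largest $r$ of them lie in $[-M/2,M/2]$.

For small $t>0$ we have $\int\log(2+t-x')\,d\mu(x')=\tfrac12+t+O(t^{3/2})$. Applying (4) with $t=M\xi^4$ gives
$$\log|D(M,x,y)|\ge-CM^{3/2}-CM\log p\ge-CM^2.$$
By (9) and Jensen's formula, $D(\cdot,x,y)$ has $O(M^2)$ zeros in $|\zeta|<3M$. Divide it by their Blaschke product for that disc. The quotient has no zeros in the disc. Its modulus is at most $e^{CM^2}$ there, and at least $e^{-CM^2}$ at $\zeta=M$.

By Harnack's inequality, the quotient has modulus at least $e^{-C'M^2}$ on $|\zeta|\le2M$. The Blaschke factor of a zero $\zeta_l$ has modulus at least $|\zeta-\zeta_l|/(6M)$. Hence
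$$|D(\zeta,x,y)|\ge e^{-CM^2\log p} \tag{11}$$
whenever $|\zeta|\le2M$ and $\zeta$ is at distance at least $p^{-8}$ from every zero.

**III. Comparison of zeros.** Take the union of the open discs of radius $p^{-8}$ about the zeros of $D(\cdot,x,y)$. Its components have diameter at most $2p^{-7}$, and their projections onto the real axis are disjoint.

By (10) and (11), $|D-Q|<|D|$ on the part of $\{|\zeta|\le2M\}$ outside this union. So $Q$ has no zeros there. By Rouché's theorem, $D$ and $Q$ have equally many zeros in each component that meets $\{|\zeta|\le M\}$. Therefore $|\Phi-F|\le2rp^{-7}\le p^{-6}$.

Finally, the zeros of $Q$ that attain the maximum defining $\Phi$ stay away from the circle $|\zeta|=M$. Continuity of $\Phi$ on $\Omega$ follows from Hurwitz's theorem. ∎

### B.4 Completion of the Proof

Take $m=\lceil(T+3+\tau)/\beta\rceil$. We choose $\eta$ afterwards, and for now require only that $M\le K$.

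Let $\mathcal A$ be a maximal $\xi$-separated subset of $\mathbb S_\delta$. We work on the event on which (5) holds, Lemma A.4 holds for all $a\in\mathcal A$, and Lemma B.3 holds for all $m$-tuples from $\mathcal A$. This event has overwhelming probability.

Suppose that points $w^i$ and projections $P^i$ satisfy (3). Choose $a_i\in\mathcal A$ within $\xi$ of $w^i$, and write $w^i=\psi_i(x^i)$ with $\|x^i\|\le1$. By (3) and (5), there is a level $\ell\in\epsilon\mathbb Z$ with $|\ell|\le K$ such that $|F_i(x^i,\bar y)-\ell|\le2\epsilon$ for all $i$.

**I. Smooth minorants.** Define
$$H_i(x,y)=\xi^{-4}\big(\langle X_y(\psi_i(x)),P^i\rangle-2r\big).$$
Then $H_i\le F_i$, with equality at $(x^i,\bar y)$. The second derivatives of $H_i$ on $\Omega$ are $O(p)$.

The differential of $\psi_i$ has norm at most $2\xi$ and is tangent to the sphere. So the slope condition in (3) gives $\|\nabla_xH_i(x^i,\bar y)\|\le2\epsilon$. The derivatives in $y$ at this point form the matrix
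$$\bar J_{ij}=\langle\mathcal O_j,P^i\circ w^i\rangle,\qquad\|\bar J\|\le C.$$

**II. Invertibility.** Put $\Xi_{kj}=\langle\mathcal O_k,\Pi_{a_j}\circ a_j\rangle$, so that $\|\Xi\|\le\sqrt{mM}$. Since $\Pi_{a_j}\circ a_j$ lies in the span of the $\mathcal O_k$,
$$(\bar J\,\Xi)_{ij}=\langle a_j,w^i\rangle\langle\Pi_{a_j},P^i\rangle.$$
By Lemma A.4, the diagonal entries are at least $c$. The other entries have modulus at most $M(K-1)^{-4}=o(1)$. Hence $\bar J$ is invertible, and $\|\bar J^{-1}\|\le C\sqrt M$.

**III. Transfer to $\Phi_i$.** Minimize
$$\Phi_i(x,y)-H_i(x,y)+\|(x,y)-(x^i,\bar y)\|^2$$
over the closed unit ball about $(x^i,\bar y)$, which lies in $\Omega$. The value at the center is at most $p^{-6}$, and $\Phi_i-H_i\ge-p^{-6}$ on the whole ball. So a minimizer $(x_i,y_i)$ lies within $2p^{-3}$ of the center, and $|\Phi_i-H_i|\le p^{-6}$ there.

The minimizer is interior. Thus $\Phi_i$ has a subgradient there within $O(p^{-2})$ of $\nabla H_i(x^i,\bar y)$. Since $\epsilon\ge p^{-1/10}$, we conclude that $\bar y$ belongs to the set $S$ of Lemma B.2 for the functions $\Phi_i-\ell$, with $3\epsilon$ in place of $\epsilon$ and $\Delta=M^{C_1+1}$.

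**IV. Union bound.** For fixed $(a_1,\dots,a_m,\ell)$, the set $S$ is $\mathcal F$-measurable. The vector $\bar y$ is independent of $\mathcal F$ and has density at most one. Lemma B.2 therefore gives
$$\mathbb P(\bar y\in S)\le M^{C_2}\epsilon^m,$$
where $C_2=C_2(m,r,T)$ does not depend on $\eta$. Choose $\eta$ so small that $M^{C_2}\le p$ and $M\le K$.

There are at most $p$ choices of $\ell$ and at most $p^T$ choices of $a_1$. Each other $a_i$ lies within $(K^2+2)\xi$ of $a_1$, which leaves at most $CK^{2(T-1)}$ choices for it. The total probability is at most
$$p^{T+2}\big(CK^{2(T-1)}\epsilon\big)^m=p^{T+2}(CK^{-2})^m\le p^{T+2-\beta m}\le p^{-\tau-1}.$$
Adding the probability of the exceptional event proves Proposition 1. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 1

We may assume $\gamma<1/6$. Fix $\tau$, and choose $\beta\le1/(20T)$ with $(2T+5)\beta<\gamma$. We work on the event on which Proposition 1 holds for $\mathbb S_{\delta/2}$, and on which
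$$|f-2r|\le K\xi^4/2,\qquad\|h\|\le K\xi^3\le\xi\qquad\text{throughout }\mathbb S_{\delta/2}.$$
By (5) and Lemma A.3, this event has probability at least $1-2p^{-\tau}$.

Suppose that some run started in $\mathbb S_\delta$ has $\angle(w_k,w_0)>p^\gamma\xi$ for some $k$. Stop it at the first such index. By (2), all its steps have length at most $\xi$, and all its points lie in $\mathbb S_{\delta/2}$. Its total gain in $f$ is at most $K\xi^4$.

Cut the run into consecutive stages. A stage ends when the angle from its first point exceeds $K^{3/2}\xi$. Each stage displaces the iterate by at most $2K^{3/2}\xi$, so there are at least $K^{2T+2}$ complete stages. Since $f(w_k)$ is nondecreasing, one of them gains at most $\epsilon\xi^4$. Let $w$ be the first point of this stage. By (2), its steps satisfy
$$\sum\phi_k^2\le2\epsilon\xi^4.$$

For each $j=1,\dots,2m$, the stage crosses the annulus
$$3jK\xi\le\angle(\cdot,w)\le(3j+1)K\xi .$$
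The steps that start in this annulus have total length at least $K\xi/2$. One of them must therefore have $\phi_k\le4\epsilon\xi^3/K$. By (2), $\|h_k\|\le\epsilon\xi^3$ for that step.

This gives $2m$ points $w_k$ at mutual angles at least $2K\xi$. Each lies within $K^{3/2}\xi$ of $w$ or of $-w$, so $m$ of them lie near the same one. These $m$ points satisfy (3), contradicting Proposition 1. Since $\tau$ is arbitrary, the first claim follows.

In particular, all iterates lie in $\mathbb S_{\delta/2}$. By (5),
$$\|V_*^\top V^{(k+1)}\|_F^2=\langle P_*,P_k\rangle\le C(rz-f(w_k))\le C\alpha^2.$$
Taking $\eta<\gamma/2$ proves the second claim. ∎

### C.2 Proof of Theorem 2

We may assume that $\gamma<1/6$ and that $u^{(0)}$ is deterministic. Put $L=p^{\gamma/5}$.

Almost surely, $w_0$ and $P_0$ are functions of $X(u^{(0)})$. For a fixed unit vector $e\perp u^{(0)}$, the matrix $W(e)$ is independent of $X(u^{(0)})$. So $\langle h_0,e\rangle$ is conditionally Gaussian with variance $2r/p$. Hence $\|h_0\|\ge\xi^3/L$ with probability at least $1-1/L$.

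By Theorem 1, w.o.p. the run stays in $\mathbb S_{\delta/2}$, where Lemma A.3 applies. Let $s=\sin\phi_k$. Then $\|h_k\|/(3r)\le s\le\|h_k\|\le\xi^2$. Apply Lemma A.3 from $w_k$ to $u^{(k+1)}$, and from $w_{k+1}$ to the nearer of $\pm w_k$. Since $f(w_j)\ge f(-w_j)$ for every $j$, we obtain
$$f(w_{k+1})\ge f(w_k)+s\|h_k\|-L\xi^2s^2-p^{-8},$$
$$f(w_k)\ge f(w_{k+1})-s\|h_{k+1}\|-L\xi^2s^2-p^{-8}.$$
Adding these shows that $\|h_{k+1}\|\ge(1-3L\xi^2)\|h_k\|$ as long as $\|h_k\|\ge1/p$.

Consequently $\|h_k\|\ge\xi^3/(2L)$ for all $k\le k_0=\lfloor\xi^{-2}/(6L)\rfloor$. By (2),
$$f(w_k)-f(w_0)\ge ck_0\xi^6L^{-2}\ge c'\xi^4L^{-3}\qquad\text{for all }k\ge k_0.$$

By Theorem 1, the geodesic from $w_0$ to the nearer of $\pm w_k$ lies in $\mathbb S_{\delta/2}$. Along it, the function $\max\{f(u),f(-u)\}$ is $L\xi^3$-Lipschitz by Lemma A.3. Thus
$$\angle(w_k,w_0)\ge c'\xi L^{-4}\ge p^{-1/6-\gamma}\qquad\text{for all }k\ge k_0.$$
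Since $k_0\le p^{1/3}$, the theorem follows. ∎

### C.3 Proof of Theorem 3

Put $\bar\lambda(b)=2$ for $b\le1$, and $\bar\lambda(b)=b+1/b$ for $b>1$.

**Fact C** (Benaych-Georges and Nadakuditi, 2011, Theorems 2.1 and 2.2). *For fixed real $b$ and a GOE matrix $W$, the top $r$ eigenvalues of $W+bP_*$ converge in probability to $\bar\lambda(b)$, and the next one converges to $2$. If $b>1$, each of the top $r$ unit eigenvectors $v$ satisfies $\|P_*v\|^2\to1-b^{-2}$ in probability.*

Since $u\mapsto X(u)$ is $C$-Lipschitz, the convergence of the eigenvalues is uniform over $\mathbb S$. Monotonicity gives $f(w_k)\ge r\bar\lambda(1+\delta)-o(1)$. So all the $w_k$ lie in the cap
$$\mathcal C=\{w\in\mathbb S:\ b(w):=\theta\langle w,u_*\rangle\ge1+\delta/2\}.$$
On $\mathcal C$ we have $\lambda_r-\lambda_{r+1}\ge c$. The leading projection $P(w)$ is therefore unique, and it is $C$-Lipschitz by the Davis–Kahan theorem.

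Decompose
$$g(P(w))=\nu_1u_*+\nu_2w+e(w),\qquad\nu_1=\theta\langle P(w),P_*\rangle,\quad\nu_2=\langle W(w),P(w)\rangle.$$
For fixed $w$, the projection $P(w)$ depends only on $W(w)$. So $e(w)$ is a centered Gaussian vector in $w^\perp$ with covariance $(2r/p)I$. A union bound over a $1/p$-net gives
$$\sup_{\mathcal C}\|e\|\le\varepsilon_p:=C\sqrt{\log p/p}$$
with probability tending to one.

We have $\nu_1\langle w,u_*\rangle+\nu_2=f(w)=r\bar\lambda(b(w))+o(1)$. Also $\nu_2\le2r+o(1)$ and $\nu_1\langle w,u_*\rangle\le rb(w)$. These imply $\nu_1\ge c$ and $0\le\nu_2\le3r$ on $\mathcal C$. Writing $\vartheta_k=\angle(w_k,u_*)$, we get
$$\tan\vartheta_{k+1}\le\frac{\nu_2\sin\vartheta_k+\varepsilon_p}{\nu_1+\nu_2\cos\vartheta_k-\varepsilon_p}\le\frac{3r}{3r+c/2}\tan\vartheta_k+\frac{2\varepsilon_p}c.$$
Since $\tan\vartheta_0\le\theta$, it follows that $\vartheta_k\le C\varepsilon_p$ for $k\ge C\log p$. For such $k$ we have $\|P(w_k)-P(u_*)\|=o(1)$. Fact C with $b=\theta$ gives the second claim. ∎

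### C.4 Proof of Corollary 1

(a) A global maximizer $w$ has $f(w)\ge f(u_*)$. By the uniform form of Fact C, $\theta\langle w,u_*\rangle\ge(1+\theta)/2$. By (2), the run started at $w$ never leaves $\pm w$. Now apply Theorem 3.

(b) For nonnegative $u_*$, the initial overlap is $\|u_*\|_1/\sqrt T\ge1/\sqrt T$. So Theorem 3 applies when $\theta>\sqrt T$. When $\theta<\sqrt T$, take a strictly positive $u_*$ close enough to a coordinate vector that $\theta\|u_*\|_1<\sqrt T$. Theorem 1 then applies. The run fails because $\angle(u^{(0)},u_*)>\arccos(1/\theta)>0$.

(c) The initial overlap has the law of $u^{(0)}_1$, which has no atoms. Apply Theorems 1 and 3, and let $\delta\to0$. The inequality is the standard bound on the measure of a spherical cap.

(d) By (2), $h_k\to0$ along every run. So each accumulation point of $(w_k,P_k)$ is a fixed point, for an admissible breaking of ties. By Theorem 1, every point of $\mathbb S_{1/2}$ is within angle $p^{-1/6+\gamma}$ of a fixed point $(w,P)$ with $\langle P_*,P\rangle\le p^{-2/3+\gamma}$. A volume comparison gives at least $cp^{(T-1)(1/6-\gamma)}$ such fixed points, and $\gamma>0$ is arbitrary. ∎
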